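\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Number of Maximum Likelihood Decision Criteria for Discrete Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two memoryless channels are $n$-equivalent if they lead to the same maximum likelihood decisions for every code of block length $n$. Qureshi, Costa, Rodrigues and Firer determined the equivalence classes for binary input and output. We treat $k$ inputs and $m$ outputs, for all fixed $k,m\ge2$. We describe the classes and prove that, as $n\to\infty$, the number of open classes is asymptotic to $c\,n^{de}$, where $d=m(k-1)$, $e=\min\{d-1,k(m-1)\}$ and $c>0$ is an explicit integral. The total number of classes obeys a formula of the same kind. For a channel drawn from a density, we also show that the largest measurement error which changes no decision, multiplied by $n^d$, has a limit law on $(0,\infty)$.
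\end{abstract}

\section{Introduction}

A discrete memoryless channel (DMC) with inputs $\mathcal X=\{1,\dots,k\}$ and outputs $\mathcal Y=\{1,\dots,m\}$ is a stochastic $k\times m$ matrix $W$, whose entry $W(y|x)$ is the probability that the input $x$ produces the output $y$. We fix $k,m\ge2$. The space $\W$ of these matrices has dimension $k(m-1)$, and $\W^+$ denotes the subset of \emph{positive} channels, those with no zero entry.

Many channels share the same maximum likelihood (ML) decoder. Qureshi, Costa, Rodrigues and Firer \cite{QCRF} call two channels $n$-equivalent when their ML decisions agree on all codes of length $n$. They call the classes \emph{decision criteria}, and the open classes \emph{stable}. Their main theorem settles the case $k=m=2$: the criteria are cut out by level curves of a single function, and a fundamental triangle of $\W$ contains $\frac12\sum_{i\le n}\varphi(i)$ stable ones, where $\varphi$ is Euler's function. The question grew out of the study of metrics matched to channels \cite{FW,Q}. For general alphabets, D'Oliveira and Firer \cite{DF} described the classes for a single use of the channel by means of braid arrangements. We know of no earlier determination of the growth in $n$ for larger alphabets.

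Here we solve this problem for every $k$ and $m$. Put
\begin{equation}\label{eq:de}
d=m(k-1),\qquad e=\min\{d-1,\ k(m-1)\}.
\end{equation}
Our results bear on the two uses of the classification proposed in \cite{QCRF}.
\begin{enumerate}
\item \emph{The number of decoders.} There are $(c_0+o(1))n^{de}$ stable criteria. For $1\le j\le e$ there are $(c_j+o(1))n^{de}$ criteria of positive channels with exactly $j$ independent ties between likelihoods, and all other criteria together number $o(n^{de})$. The constants $c_j$ are positive and are given by explicit integrals (Theorem \ref{th:main}).
\item \emph{The precision of a measurement.} If a channel is drawn from a density, the largest error in its entries that causes no mismatch at length $n$ has order $n^{-d}$ in probability, with a limit law at that scale (Theorem \ref{th:error}).
\end{enumerate}
These are asymptotic statements for fixed alphabets, and we obtain no rate of convergence.

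The criteria of positive channels correspond to those faces of an arrangement of integer hyperplanes in $\R^d$ which meet a certain set $M$ of directions. For the whole arrangement, with normals in a Euclidean ball of radius $n$, B\'ar\'any, Bureaux and Lund \cite[Theorem 5.6]{BBL} showed that the number of faces has order $n^{d(d-1)}$. When $k\ge m+2$, however, $M$ is a curved set of positive codimension and misses almost all faces. General bounds on sign patterns \cite{Basu} give $O(n^{de})$ once the dimension of $M$ is known, but they give neither a lower bound nor a constant. We magnify the arrangement around a random point of $M$ and compare it with an arrangement defined by a random lattice. This use of the space of lattices follows Marklof's work on Farey points \cite{Marklof}, and the equidistribution we need is a theorem of Shah \cite{Shah}.

Section \ref{sec:eq} expresses $n$-equivalence through signs of linear forms. Section \ref{sec:count} counts the criteria. Section \ref{sec:further} deals with subfamilies of channels and with measurement errors. Two elementary arguments are left to the Appendix.

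\section{$n$-equivalence of discrete memoryless channels}\label{sec:eq}

For $c\in\mathcal X^n$ and $r\in\mathcal Y^n$ write $W(r|c)=\prod_iW(r_i|c_i)$. The following notions are those of \cite{QCRF}, with the two alphabets allowed to differ.

\begin{definition}
Channels $W,W'\in\W$ are \emph{$n$-equivalent} if $W(r|\cdot)$ and $W'(r|\cdot)$ have the same set of maximizers on $C$, for all $C\subseteq\mathcal X^n$ and $r\in\mathcal Y^n$. The classes are the \emph{decision criteria of order $n$}. A criterion is \emph{stable} if it is open in $\W$, and \emph{unstable} if its interior is empty.
\end{definition}

Codes with two words show that $n$-equivalence means that every comparison between $W(r|c)$ and $W(r|c')$ has the same outcome for both channels.

We regard $v\in\R^d$ as a $(k-1)\times m$ matrix and complete it to a $k\times m$ matrix with zero column sums, by setting $v_{ky}=-\sum_{x<k}v_{xy}$. Put
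\[
\|v\|=\frac12\sum_{x\in\mathcal X,\,y\in\mathcal Y}|v_{xy}|,\qquad B=\{v:\|v\|\le1\},\qquad \D_n=(\Z^d\cap nB)\setminus\{0\}.
\]
The elements of $\D_n$ are the \emph{$n$-critical vectors}. The \emph{support} of $W$ is $\Sigma=\{(x,y):W(y|x)>0\}$. When the completed matrix $v$ is supported in $\Sigma$, we set
\[
\ell_v(W)=\sum_{(x,y)\in\Sigma}v_{xy}\ln W(y|x).
\]
A channel is \emph{trivial} if its rows are all equal. The next statement is proved in the Appendix. It rests on the standard fact that a likelihood depends only on a joint type \cite{CK}.

\begin{proposition}\label{pr:signs}
Let $n\ge2$. The trivial channels form one criterion. Two nontrivial channels $W,W'$ are $n$-equivalent if and only if they have the same support $\Sigma$ and $\operatorname{sign}\ell_v(W)=\operatorname{sign}\ell_v(W')$ for every $v\in\D_n$ supported in $\Sigma$.
\end{proposition}

\begin{definition}
A \emph{face} of order $n$ is a maximal subset of $\R^d$ on which every form $\ip v\cdot$, $v\in\D_n$, has constant sign ($+$, $-$ or $0$). Its \emph{rank} is its codimension, which is the rank of the set of critical vectors vanishing on it.
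\end{definition}

\section{Counting the $n$-decision criteria for the DMCs}\label{sec:count}

The following map takes over the role of the BAC-function of \cite{QCRF}.

\begin{definition}
For $W\in\W^+$ let $\lambda(W)\in\R^d$ have entries $\ln\big(W(y|x)/W(y|k)\big)$, $x<k$. For nontrivial $W\in\W^+$ let $S(W)=\lambda(W)/|\lambda(W)|$, where $|\cdot|$ is the Euclidean norm.
\end{definition}

We have $\ell_v(W)=\ip v{\lambda(W)}$. By Proposition \ref{pr:signs}, the criteria of nontrivial positive channels are the sets $S^{-1}(F)$, where $F$ runs over the faces meeting the image of $S$. The \emph{rank} of such a criterion is the rank of $F$. We call a subset of the unit sphere \emph{nondegenerate} if none of its nonempty relatively open subsets lies in a linear hyperplane.

\begin{lemma}\label{le:dim}
For real $v\ne0$, the function $\ell_v$ does not vanish identically on any nonempty open subset of $\W^+$. The image of $S$ is nondegenerate, and its dimension is the number $e$ in \eqref{eq:de}.
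\end{lemma}

\begin{proof}
If $v_{xy}\ne0$, let $W(y|x)\to0$ while the other entries stay away from $0$. Then $\ell_v$ is unbounded. Since $\ell_v$ is analytic and $\W^+$ is connected, the first claim follows. Nondegeneracy follows because $S$ is continuous.

The dimension of the image is the maximal rank of $dS$. The rank at $W$ is $d-1$ minus the dimension of the space of those $v$ for which both $\ell_v$ and its differential on $\W^+$ vanish at $W$. The differential vanishes exactly when $v_{xy}=\alpha_xW(y|x)$ for some $\alpha\in\R^k$. The column sums are then zero exactly when $\alpha W=0$. Moreover $\ell_v(W)=-\sum_x\alpha_xH_x$, where $H_x$ is the entropy of row $x$. Hence
\[
\operatorname{rank}dS=d-1-k+\operatorname{rank}[\,W\,|\,H\,].
\]
The $k\times(m+1)$ matrix $[\,W\,|\,H\,]$ can have full rank. If $k\le m$, take independent rows for $W$. If $k>m$, take $m$ independent rows and let another row be the average of two of them; strict concavity of the entropy gives rank $m+1$. The maximal rank of $dS$ is thus $d-1-k+\min\{k,m+1\}=e$.
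\end{proof}

We now count the faces meeting a general set of directions. \emph{Definable} will mean definable, with real parameters, in the real field with the exponential function. The image of $S$ is definable. This structure is o-minimal \cite{Wilkie}, and we use the following consequences \cite{vdD,DM}.
\begin{itemize}
\item A definable set is a finite disjoint union of definable connected analytic submanifolds (cells). In particular, it is finite if it is countable.
\item Definable maps do not raise dimension, dimensions add in definable families with fibers of constant dimension, and $\dim(\overline E\setminus E)<\dim E$ for nonempty $E$. In particular, bounded definable sets are Jordan measurable.
\item The finite members of a definable family have bounded cardinality.
\end{itemize}

From here through Proposition \ref{pr:count}, $B\subset\R^d$ is any convex polytope with $B=-B$ and nonempty interior, and $M$ is any definable subset of the unit sphere, of some dimension $e\ge1$. The critical vectors and the faces are defined from $B$ as before.

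Decompose $M$ into cells, and remove from each cell of dimension $e$ the closures of the other cells. The union $M^\circ$ of what remains is a definable analytic manifold of dimension $e$. It is open in $\overline M$, and $\dim(\overline M\setminus M^\circ)<e$.

Let $\bv=(v_1,\dots,v_e)\in(\R^d)^e$. A \emph{transversal zero} of $\bv$ is a point $\theta\in M^\circ$ at which the forms $\ip{v_i}\cdot$ vanish and have independent restrictions to the tangent space $T_\theta M^\circ$. Let $I_E(\bv)$ be the number of transversal zeros in $E\subseteq M^\circ$. These zeros are isolated, so $I_E$ is bounded.

\begin{definition}
A \emph{mark} of order $n$ is a pair $(\bv,\theta)$, where $\bv\in\D_n^e$ and $\theta$ is a transversal zero of $\bv$. The point $\theta$ is then a \emph{vertex}. Its set of \emph{ties} is $\mathcal T(\theta)=\D_n\cap\theta^\perp$.
\end{definition}

For definable $E$, the function $I_E$ is definable and invariant under scaling. Riemann sums therefore give
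\begin{equation}\label{eq:marks}
\#\{\text{marks in }E\}=(\nu(E)+o(1))\,n^{de},\qquad \nu(E)=\int_{B^e}I_E(\bv)\,d\bv<\infty .
\end{equation}

The next lemma refines the usual bound on sign patterns by recording where the faces lie. The perturbation in its proof goes back to Warren \cite{Warren} and to Pollack and Roy \cite{PR}.

\begin{lemma}\label{le:charge}
There are $O(n^{de})$ faces meeting $M$. All but $o(n^{de})$ of these faces $F$ can be assigned to marks $(\bv,\theta)$ with $\theta\in\overline F$, so that each mark receives at most $4^e$ faces.
\end{lemma}

\begin{proof}
Call $\bv$ \emph{regular} if all its common zeros in $\overline M$ are transversal zeros. The tuples orthogonal to a given $\theta$ form a space of dimension $e(d-1)$. If $\theta\in M^\circ$, those that are not transversal at $\theta$ form a proper algebraic subset. Since $\dim(\overline M\setminus M^\circ)<e$, the irregular tuples form a definable cone of dimension at most $e(d-1)+e-1<de$. So $\D_n^e$ contains $o(n^{de})$ of them.

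Fix $n$ and choose small numbers $\varepsilon_v>0$, $v\in\D_n$. As $\dim\overline M=e$, for almost every choice no $\theta\in\overline M$ satisfies $|\ip v\theta|=\varepsilon_v$ for $e+1$ different vectors $v$. We make such a choice. For a face $F$ meeting $M$, let $E_F$ be the set of $\theta\in\overline M$ such that each $\ip v\theta$ lies in $[\varepsilon_v,\infty)$, $(-\infty,-\varepsilon_v]$ or $[-\varepsilon_v,\varepsilon_v]$, according as $v$ is positive, negative or zero on $F$. This set is compact, and it is nonempty when the $\varepsilon_v$ are small. Let $z_F$ be its least point in the lexicographic order.

Let $v_1,\dots,v_r$, $r\le e$, be the vectors with $|\ip v{z_F}|=\varepsilon_v$. The point $z_F$ determines $F$ up to $2^r$ choices. Near $z_F$, the set
\[
Z=\{\theta\in\overline M:\ip{v_i}\theta=\ip{v_i}{z_F}\text{ for }i\le r\}
\]
is contained in $E_F$, so $z_F$ is a local lexicographic minimum of $Z$. Each such local minimum is the least point of $Z$ in some rational ball, so there are countably many. They form a definable family in the parameters of $Z$. Their number is therefore bounded, independently of $n$ and the $\varepsilon_v$. Since $Z$ is determined by $(v_1,\dots,v_r)$ and $r$ signs, each tuple accounts for $O(1)$ faces. This proves the first claim. It also shows that only $o(n^{de})$ faces have $r<e$ or an irregular tuple.

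Suppose now that $r=e$ and $\bv$ is regular. By compactness and the inverse function theorem, for small $\varepsilon_v$ the set $Z$ consists of one point near each transversal zero of $\bv$. Assign $F$ to $(\bv,\theta)$, where $\theta$ is the zero near $z_F$. A mark receives at most $2^e\cdot2^e$ faces. A point outside $\overline F$ has a fixed neighborhood that misses $E_F$ for all small $\varepsilon_v$. There are finitely many faces and marks of order $n$, so small enough $\varepsilon_v$ ensure that $\theta\in\overline F$.
\end{proof}

Next we recall how to count faces at a vertex. Let $T$ be a finite set of vectors spanning a space of dimension $e$. Its nonzero elements define a central arrangement in the dual space. A linear form $\xi$ on the dual space is \emph{generic} if it vanishes on no line that is an intersection of these hyperplanes. A face is \emph{$\xi$-positive} if $\xi>0$ on its closure minus the origin.

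Greene and Zaslavsky \cite{GZ} proved that, for generic $\xi$, the number of $\xi$-positive regions is the absolute value of the M\"obius number of the intersection lattice. Applied inside each intersection $X$, their theorem shows that the number of $\xi$-positive faces of codimension $j$ is
\[
\beta_j(T)=\sum_{\operatorname{codim}X=j}|\mu(X,\{0\})|\qquad(0\le j\le e).
\]
By the broken circuit theorem \cite[Lecture 4]{Stanley}, each term is at least $1$ and at most the number of ways to cut $X$ down to $\{0\}$ with $e-j$ of the hyperplanes. Hence
\begin{equation}\label{eq:beta}
1\le\beta_j(T)\le\tau(T),
\end{equation}
where $\tau(T)$ is the number of ordered bases in $T$. If $T$ has rank less than $e$, we put $\beta_j(T)=0$.

Fix a linear function $h$ on $\R^d$ which is nonconstant on each of the finitely many components of $M^\circ$. By analyticity, $dh\ne0$ almost everywhere on $M^\circ$. A vertex $\theta$ is \emph{simple} if $\mathcal T(\theta)$ has rank $e$ and $dh$ is generic for the arrangement cut on $T_\theta M^\circ$ by the ties.

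A simple vertex carries $\tau(\mathcal T(\theta))$ marks. A basis of its ties gives local coordinates on $M^\circ$ in which all the ties are linear. Thus the faces $F$ with $\theta\in\overline F$ all meet $M$, and they correspond bijectively, with codimension preserved, to the faces of the tangent arrangement.

\begin{definition}
A simple vertex $\theta\in\overline F$ is a \emph{bottom} of $F$ if the corresponding tangent face is $dh$-positive. A vertex is \emph{good} if it is simple and every face whose closure contains it has exactly one bottom.
\end{definition}

A simple vertex $\theta$ is a bottom of exactly $\beta_j(\mathcal T(\theta))$ faces of rank $j$. To show that almost all marks lie at good vertices, we use two results on a random lattice $L$, distributed by the invariant probability measure on $SL_d(\R)/SL_d(\Z)$.

The first is the mean value theorem of Siegel and Rogers \cite{Siegel,Rogers,MR}. For $1\le r<d$ and Borel $G\ge0$ on $(\R^d)^r$,
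\begin{equation}\label{eq:rogers}
\E\sum_{\substack{\bw\in L^r\\ \text{independent}}}G(\bw)=\int G,\qquad
\E\sum_{\substack{\bw\in L^r\\ \text{primitive}}}G(\bw)=\kappa_r\int G,\qquad
\kappa_r=\prod_{i=0}^{r-1}\frac1{\zeta(d-i)} .
\end{equation}
Here a tuple is primitive if it extends to a basis of $L$.

For the second, write $v=(v_0,v')\in\R\times\R^{d-1}$. Given a map $\psi$ with values in $\R^{d-1}$, define the lattices
\begin{equation}\label{eq:Ln}
L_n(s)=\big\{\big(n^{d-1}(v_0+v'\cdot\psi(s)),\ v'/n\big):v\in\Z^d\big\}.
\end{equation}
Shah \cite[Theorem 1.2]{Shah} proved that, if $\psi$ is an analytic curve on a compact interval and lies in no proper affine subspace, then $L_n(s)$ converges in distribution to $L$ for uniform $s$. We need the following routine extension.

\begin{lemma}\label{le:equi}
Let $\psi$ be analytic near a closed cube $Q\subset\R^r$, with $\psi(Q)$ in no proper affine subspace. For $s$ uniform in $Q$, the pair $(s,L_n(s))$ converges in distribution to $(s,L)$, with $L$ independent of $s$.
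\end{lemma}

\begin{proof}
It suffices to show that $\int\chi(s)f(L_n(s))\,ds\to\E f(L)\int\chi$ for bounded continuous $f$ and integrable $\chi$ supported in $Q$. By analyticity, every ball in $Q$ contains points $s_0,\dots,s_{d-1}$ with affinely independent images. Interpolation gives a polynomial curve $\gamma:[0,1]\to\R^r$, as small as we wish, with $\gamma(i/d)=s_i-s_0$. The determinant of the $d$ vectors $(1,\psi(s+\gamma(i/d)))$ is analytic in $s$ and nonzero at $s_0$. So Shah's theorem applies to $u\mapsto\psi(s+\gamma(u))$ for almost all $s\in Q$, and
\[
\int\chi(s)\int_0^1f\big(L_n(s+\gamma(u))\big)\,du\,ds\ \longrightarrow\ \E f(L)\int\chi .
\]
The left side differs from $\int\chi(s)f(L_n(s))\,ds$ by at most $\sup|f|\cdot\sup_u\int|\chi(s-\gamma(u))-\chi(s)|\,ds$. This bound is independent of $n$ and tends to $0$ with $\gamma$.
\end{proof}

After a signed permutation of the coordinates, which preserves $\Z^d$, each point of $M^\circ$ has a neighborhood with a definable analytic \emph{chart}
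\[
\theta(s)=\frac{(1,\psi(s))}{|(1,\psi(s))|},
\]
where $s$ ranges over an open subset of $\R^e$ and the first $e$ coordinates of $\psi(s)$ are those of $s$. Fix a chart and a closed cube $Q$ in its domain, and let $K=[-\frac12,\frac12]^e$. Given $s\in Q$ and a lattice $L$, let $J=D\psi(s)$, let $\xi$ be the gradient of $h\circ\theta$ at $s$, and put
\[
p(w)=(-w'\cdot\psi(s),\,w'),\qquad f_w(t)=w_0+w'\cdot Jt,\qquad A=\{w\in L\setminus\{0\}:p(w)\in B\}.
\]
The \emph{limit arrangement} consists of the hyperplanes $w_0+w'\cdot x=0$ in $\R^{d-1}$, for $w\in A$. It is locally finite, because $w'$ is bounded on $A$. We call $(s,L)$ \emph{typical} if the following conditions hold.
\begin{itemize}
\item[(a)] No $w\in L$ has $p(w)\in\partial B$.
\item[(b)] For independent $w_1,\dots,w_e\in L$, the gradients of the $f_{w_i}$ are independent, no $e-1$ of them span a space containing $\xi$, and the common zero $t(\bw)$ of the $f_{w_i}$ is not on $\partial K$.
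\item[(c)] For independent $w_1,\dots,w_{e+1}\in L$, the $f_{w_i}$ have no common zero.
\item[(d)] No nonzero vector of the dual lattice has coordinate number $0$ equal to zero.
\end{itemize}
Almost every pair is typical. Indeed, $\xi\ne0$ for almost all $s$. For such $s$, conditions (a)--(c) exclude null sets of tuples, so \eqref{eq:rogers} applies, except that (c) is automatic when $e+1=d$. For (d), apply \eqref{eq:rogers} to the dual lattice, which has the same law as $L$.

For a typical pair, each set $A_t=\{w\in A:f_w(t)=0\}$ has rank at most $e$. We call $t$ a \emph{limit vertex} if this rank is $e$.

\begin{lemma}\label{le:local}
Suppose that $s_n\in Q$ and that $(s_n,L_n(s_n))$ converges to a typical pair $(s,L)$. For large $n$, the vertices of order $n$ in $\theta(s_n+n^{-d}K)$ are good and correspond bijectively to the limit vertices $t\in K$. The ties at the vertex corresponding to $t$ are the image of $A_t$ under a linear isomorphism.
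\end{lemma}

\begin{proof}
Write $L_n(s_n)=g_nL$, with $g_n$ tending to the identity. Let $v_n(w)\in\Z^d$ be the vector that produces $g_nw$ in \eqref{eq:Ln}. The map $v_n:L\to\Z^d$ is a linear bijection and $v_n(w)/n\to p(w)$. By (a), for each fixed $w$ and all large $n$, we have $v_n(w)\in\D_n$ if and only if $w\in A$.

We let $x\in\R^{d-1}$ stand for the point $(1,\psi(s_n)+n^{-d}x)$. There $v_n(w)$ has the sign of $\ip{g_nw}{(1,x)}$. We let $t\in\R^e$ stand for $\theta(s_n+n^{-d}t)$, which lies on the ray through
\[
x_n(t)=n^d\big(\psi(s_n+n^{-d}t)-\psi(s_n)\big).
\]
In the $C^1$ sense on compact sets, $x_n(t)\to Jt$ and $f_{n,w}(t):=\ip{g_nw}{(1,x_n(t))}\to f_w(t)$. The gradient of $n^dh$ in the variable $t$ tends to $\xi$.

\emph{Step 1: reduction to finitely many hyperplanes.} By (d) and Kronecker's theorem, every half-line $\{(u,0):u\ge u_0\}$ is dense in $\R^d/L$. So $L$ has vectors with $w'$ in any prescribed nonempty open set and $w_0$ arbitrarily large. Given $x$ and $z\ne0$, we can therefore find $w\in A$ with $w_0+w'\cdot x>0$ and $w'\cdot z<0$. Thus no closed face of the limit arrangement contains a ray, and all its faces are bounded.

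Choose $R$ so that the ball $|x|<R$ contains every closed limit face that meets $JK$. If $v_n(w)\in\D_n$ vanishes somewhere on $|x|\le R$, then $|g_nw|$ is bounded independently of $n$. Hence there is a finite set $A'\subset A$ such that, for large $n$, we have $v_n(A')\subseteq\D_n$ and no other critical vector vanishes anywhere on $|x|\le R$. We include in $A'$ all $w\in A$ whose limit hyperplane meets this closed ball.

\emph{Step 2: the vertices.} Let $t$ be a limit vertex with $|Jt|<R$, and take a basis in $A_t$. By (b) and the inverse function theorem, for large $n$ the corresponding $e$ functions $f_{n,w}$ have a unique common zero $t^{(n)}$ in a fixed neighborhood of $t$, and $t^{(n)}\to t$. Since $f_{n,w}$ is linear in $w$, it vanishes at $t^{(n)}$ for all $w\in A_t$. For $w\in A'\setminus A_t$ it has the sign of $f_w(t)\ne0$ there. So the ties at $t^{(n)}$ are exactly $v_n(A_t)$.

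The gradients $\nabla f_{n,w}(t^{(n)})$, $w\in A_t$, are the images of the $\nabla f_w$ under a linear map that tends to the identity. By (b), $\xi$ is generic for the $\nabla f_w$. Therefore $t^{(n)}$ is a simple vertex. Moreover, a sign vector on $A_t$ defines a $dh$-positive tangent face at $t^{(n)}$ exactly when it defines a $\xi$-positive face at $t$.

Conversely, suppose that vertices of order $n$ converge along a subsequence to some $t$ with $|Jt|<R$. Their ties eventually lie in $v_n(A_t)$. So $A_t$ has rank $e$, these ties span the same space as $v_n(A_t)$, and the vertices are the points $t^{(n)}$. As no limit vertex lies on $\partial K$, we obtain the stated bijection.

\emph{Step 3: the faces.} Let $t\in K$ be a limit vertex. The faces of order $n$ adjacent to $t^{(n)}$ and the limit faces adjacent to $Jt$ are both indexed by the sign vectors that linear forms take on $A_t$. Fix one of these finitely many sign vectors, and let $F_n$ and $F$ be the two faces. For each fixed $w\in A$ and large $n$, the sign of $v_n(w)$ on $F_n$ equals the sign of $w$ on $F$. This holds by definition for $w\in A_t$, and otherwise because $f_{n,w}(t^{(n)})\to f_w(t)\ne0$.

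It follows that every accumulation point of a sequence of points $x\in\overline{F_n}$ lies in $\overline F$. Choose $R'<R$ with $\overline F\subset\{|x|<R'\}$. For large $n$, the convex set of all $x\in\overline{F_n}$ contains $x_n(t^{(n)})$ and misses the sphere $|x|=R'$, so it lies inside that sphere. The cone $\overline{F_n}$ contains no line, since $\D_n$ spans $\R^d$, so it is generated by this bounded section. The image of the chart is open in $\overline M$. Hence $\overline{F_n}\cap\overline M$ lies in the chart, with bounded coordinate $t$. By Step 2, for large $n$ every vertex in $\overline{F_n}$ is $u^{(n)}$ for a limit vertex $u$ with $|Ju|<R$.

Let $P=\{u:Ju\in\overline F\}$, a nonempty polytope. Comparing the signs of the vectors in $A'$, we see that $u^{(n)}\in\overline{F_n}$ if and only if $u\in P$. By Step 2, $u^{(n)}$ is then a bottom of $F_n$ if and only if $u$ is a strict local minimum of $\xi$ on $P$. The extreme points of $P$ are limit vertices, and by (b) the form $\xi$ is constant on no edge of $P$. So there is exactly one such $u$, and $t^{(n)}$ is good.
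\end{proof}

Let $\mathcal F$ be a Borel set containing exactly one ordered basis of each lattice of rank $e$ in $\R^d$. For $0\le j\le e$ define
\begin{equation}\label{eq:const}
c_j=\kappa_e\int_{\mathcal F}\beta_j\big(B\cap(\Z v_1+\dots+\Z v_e)\big)\ \#\big(M\cap v_1^\perp\cap\dots\cap v_e^\perp\big)\,d\bv .
\end{equation}
Almost every tuple is regular, so the last factor equals $I_{M^\circ}(\bv)$ almost everywhere.

\begin{lemma}\label{le:mean}
Let $M$ be nondegenerate. Then $o(n^{de})$ marks lie at vertices that are not good. For $0\le j\le e$ we have $0<c_j<\infty$ and
\[
\sum_{\theta\ \mathrm{good}}\beta_j(\mathcal T(\theta))=(c_j+o(1))\,n^{de}.
\]
\end{lemma}

\begin{proof}
We first work in one cube $Q$ of a chart. For Borel $G\ge0$,
\begin{equation}\label{eq:area}
\int_Q\int_{(\R^d)^e}G\big(p(w_1),\dots,p(w_e)\big)\,\mathbf 1[t(\bw)\in K]\,d\bw\,ds=\int G(\bv)\,I_{\theta(Q)}(\bv)\,d\bv .
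\end{equation}
Indeed, fix $w_1',\dots,w_e'$. Integration over the remaining $e$ coordinates of $\bw$ gives the factor $|\det(J^{T}w_1',\dots,J^{T}w_e')|$. This is the Jacobian of $s\mapsto(-w_i'\cdot\psi(s))_{i\le e}$, so \eqref{eq:area} is the area formula. The same formula shows that $\nu(\theta(Q))>0$, and that $I_E=0$ almost everywhere when $E$ is a null subset of $M^\circ$.

In the small box $\theta(s+n^{-d}K)$, let $X_n(s)$ count all marks, let $Z_n(s)$ count the marks at vertices that are not good, and let $Y_n(s)$ be the sum of $\beta_j$ over the good vertices. By \eqref{eq:beta}, $Y_n\le X_n$, and clearly $Z_n\le X_n$. For typical $(s,L)$, let $X$ and $Y$ be the sums of $\tau(A_t)$ and of $\beta_j(A_t)$ over the limit vertices $t\in K$.

The number $X$ counts the independent tuples $\bw\in A^e$ with $t(\bw)\in K$. By (b) and (c), the limit vertices correspond bijectively to the primitive sublattices $\Gamma\subset L$ of rank $e$ for which $A\cap\Gamma$ has rank $e$, and then $A_t=A\cap\Gamma$. The map $p$ is injective on the span of $\Gamma$, and it sends exactly one basis of $\Gamma$ into $\mathcal F$. So \eqref{eq:rogers} and \eqref{eq:area} give
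\[
\int_Q\E X\,ds=\nu(\theta(Q)),\qquad \int_Q\E Y\,ds=c_j(Q),
\]
where $c_j(Q)$ is \eqref{eq:const} with $I_{\theta(Q)}$ as its last factor. By \eqref{eq:beta}, $0<c_j(Q)\le\nu(\theta(Q))$.

A vertex lies in the small box for a set of parameters $s$ of volume $n^{-de}$. By \eqref{eq:marks}, the marks in a thin neighborhood of $\theta(\partial Q)$ number at most an arbitrarily small multiple of $n^{de}$. Thus the integrals of $X_n,Y_n,Z_n$ over $Q$ equal $n^{-de}$ times the corresponding totals in $\theta(Q)$, up to $o(1)$. In particular,
\begin{equation}\label{eq:first}
\int_QX_n\,ds\ \longrightarrow\ \nu(\theta(Q))=\int_Q\E X\,ds .
\end{equation}

Since $M$ is nondegenerate, Lemma \ref{le:equi} applies. By Skorokhod's representation theorem, we may realize its convergence as almost sure convergence. Lemma \ref{le:local} then gives $(X_n,Y_n,Z_n)\to(X,Y,0)$ almost surely. By \eqref{eq:first} and Scheff\'e's lemma, the $X_n$ are uniformly integrable, and hence so are $Y_n$ and $Z_n$. We conclude that $\int_QY_n\to c_j(Q)$ and $\int_QZ_n\to0$. This proves the assertions inside $\theta(Q)$.

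Finally, cover $M^\circ$, up to a null set, by countably many disjoint images of cubes in charts. Their values $c_j(Q)$ add up to $c_j$, so $0<c_j\le\nu(M^\circ)$. Outside finitely many of them, the measure $\nu$ is as small as we wish. By \eqref{eq:marks} and \eqref{eq:beta}, so is the contribution of that remainder to our sums, after division by $n^{de}$.
\end{proof}

\begin{proposition}\label{pr:count}
Let $M$ be definable and nondegenerate, of dimension $e\ge1$. For $0\le j\le e$, the number of faces of rank $j$ meeting $M$ is $(c_j+o(1))n^{de}$. The faces of larger rank meeting $M$ number $o(n^{de})$.
\end{proposition}

\begin{proof}
A face with a good bottom meets $M$, has rank at most $e$ and has no other bottom. By Lemma \ref{le:mean}, there are $(c_j+o(1))n^{de}$ such faces of rank $j$.

Consider the other faces meeting $M$. By Lemmas \ref{le:charge} and \ref{le:mean}, all but $o(n^{de})$ of them have a good vertex in their closure. Each of these has a bottom, which is simple but not good. By \eqref{eq:beta}, their number is at most $e+1$ times the number of marks at vertices that are not good. This is again $o(n^{de})$.
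\end{proof}

We return to channels and obtain our main result.

\begin{theorem}\label{th:main}
Fix $k,m\ge2$, and let $d=m(k-1)$ and $e=\min\{d-1,k(m-1)\}$. Let $c_0,\dots,c_e\in(0,\infty)$ be given by \eqref{eq:const}, with $M$ the image of $S$ and $B$ as in Section \ref{sec:eq}.
\begin{itemize}
\item[i)] For $n\ge2$, the stable criteria are the sets $S^{-1}(F)$, where $F$ is a face of rank $0$ meeting $M$. Every other criterion is unstable.
\item[ii)] As $n\to\infty$, there are $(c_0+o(1))n^{de}$ stable criteria, and $(c_j+o(1))n^{de}$ criteria of rank $j$ for $1\le j\le e$.
\item[iii)] The remaining criteria, including those of channels with zero entries, number $o(n^{de})$. Hence there are $(c_1+\dots+c_e+o(1))n^{de}$ unstable criteria.
\end{itemize}
\end{theorem}

\begin{proof}
A criterion of rank $0$ is open because $S$ is continuous. Any other criterion lies in the union of $\W\setminus\W^+$ and the zero set of some $\ell_v$ with $v\neq0$, so its interior is empty by Lemma \ref{le:dim}. This proves i). Lemma \ref{le:dim} and Proposition \ref{pr:count} give ii), as well as the bound for ranks larger than $e$.

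The trivial channels form one criterion. It remains to consider each of the finitely many supports $\Sigma\ne\mathcal X\times\mathcal Y$. The integer matrices supported in $\Sigma$ with zero column sums form a lattice of rank $d'\le d-1$. The directions of the nonzero functionals $v\mapsto\ell_v(W)$, for $W$ with support $\Sigma$, form a definable set. If this set is finite, Proposition \ref{pr:signs} gives $O(1)$ criteria. Otherwise its dimension $e'$ satisfies $1\le e'\le\min\{d'-1,k(m-1)\}\le e$. Then Proposition \ref{pr:signs} and Lemma \ref{le:charge}, which does not require nondegeneracy, give $O(n^{d'e'})=o(n^{de})$ criteria.
\end{proof}

\begin{corollary}
For $q$-ary input and output, the number of stable criteria is asymptotic to a positive constant times $n^{(q^2-q)(q^2-q-1)}$. For $k\ge3$ inputs and binary output, the exponent is $2k(k-1)$.
\end{corollary}

\begin{example}
For $k=4$ and $m=2$, the whole arrangement in $\R^6$ has order $n^{30}$ regions. The number of regions that come from a channel is only $(c_0+o(1))n^{24}$.
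\end{example}

\begin{example}
Let $k=2$. Then $B$ is the unit ball of the $\ell^1$ norm in $\R^m$. A vector $\lambda\ne0$ comes from a channel exactly when $\sum_ya_y(\exp\lambda_y-1)=0$ for some positive probability vector $a$. So $M$ consists of the directions with entries of both signs.

For $m=2$, each of the two quadrants of $M$ is cut at the slopes of absolute value $a/b$, where $a,b\ge1$ and $a+b\le n$. This gives $2\sum_{i\le n}\varphi(i)$ stable criteria, which is the count of \cite{QCRF} taken over the four triangles of the unit square. In agreement with this, \eqref{eq:const} gives $c_0=c_1=6/\pi^2$.\footnote{For one triangle the constant is thus $3/(2\pi^2)$. The value $3/\pi^2$ printed in Corollary 4 of \cite{QCRF} is twice what its exact formula yields.}
\end{example}

\begin{example}\label{ex:23}
Let $k=2$ and $m=3$, as for a binary channel with errors and erasures. The integrals \eqref{eq:const} are evaluated in the Appendix:
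\[
(c_0,c_1,c_2)=\frac{(91,\ 145,\ 54)}{64\pi^2\zeta(3)} .
\]
So the number of stable criteria is asymptotic to $91n^6/(64\pi^2\zeta(3))\approx0.12\,n^6$.
\end{example}

\section{Further remarks}\label{sec:further}

\subsection{On subfamilies of channels}

Let $\mathcal U$ be a connected definable analytic submanifold of the nontrivial positive channels, and suppose that $\lambda(\mathcal U)$ spans $\R^d$. By analytic continuation, $S(\mathcal U)$ is nondegenerate, and its dimension $e'$ is positive. Proposition \ref{pr:count} shows that the number of stable criteria meeting $\mathcal U$ is asymptotic to a positive constant times $n^{de'}$. For instance, such a curve of channels meets order $n^d$ stable criteria.

Now let $k=m$, and consider the positive channels that are \emph{reasonable} in the sense of \cite{FW}: $W(y|y)>W(y|x)$ for all $x\ne y$. These conditions say that $\lambda(W)$ lies in an open cone $\mathcal C$, which is a union of faces. Every direction in $\mathcal C$ is attained. To see this, take $z\in\mathcal C$ and put $z_{ky}=0$. The matrix $P_u$ with entries $\exp(u(z_{xy}-z_{yy}))$ tends to the identity as $u\to\infty$, so $a=P_u^{-1}(1,\dots,1)^T$ is positive for large $u$. The channel $W(y|x)=(P_u)_{xy}a_y$ has $\lambda(W)=uz$. Thus, for every $n\ge2$, the criteria of reasonable positive channels are in bijection with all the faces in $\mathcal C$.

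\subsection{The admissible error has order $n^{-d}$}

Let $\rho_n(W)$ be the supremum of the $\varepsilon\ge0$ such that every channel whose entries differ from those of $W$ by less than $\varepsilon$ is $n$-equivalent to $W$. This is the greatest admissible error, computed for one binary channel in \cite[Example 4]{QCRF}.

\begin{theorem}\label{th:error}
Fix $k,m\ge2$, and let $W$ be random with a density on $\W$. Then $n^d\rho_n(W)$ converges in distribution to a random variable with values in $(0,\infty)$.
\end{theorem}

\begin{proof}
Take affine coordinates $s\in\R^{k(m-1)}$ on $\W^+$, with the norm given by the largest change in an entry of $W$. Write $\lambda=(\lambda_0,\lambda')$ and $\psi=\lambda'/\lambda_0$. The set where $\lambda_0=0$ is null, by Lemma \ref{le:dim} and analyticity. After approximating the density in $L^1$ by step functions, we may assume that $s$ is uniform in a closed cube on which $\lambda_0\ne0$. By Lemma \ref{le:dim}, the map $\psi$ satisfies the hypothesis of Lemma \ref{le:equi}.

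Define $J$, $f_w$ and $A$ as before. Almost surely $J\ne0$. So by \eqref{eq:rogers}, almost surely (a) holds and all nonzero $w\in L$ have $w_0\ne0$ and $J^Tw'\ne0$. The set $A$ is nonempty by Minkowski's theorem. The zero sets of the $f_w$, $w\in A$, thus form a nonempty locally finite family of hyperplanes that miss the origin. Let $\rho(s,L)\in(0,\infty)$ be the distance from the origin to their union.

Suppose that $(s_n,L_n(s_n))$ converges to such a pair $(s,L)$. As in the proof of Lemma \ref{le:local}, on a fixed ball in the variable $t$ only finitely many $w$ matter, they belong to $A$, and $f_{n,w}\to f_w$ uniformly. Let $0<\eta<\rho$ and let $n$ be large. Then no critical vector vanishes anywhere on the ball of radius $\rho-\eta$, while some critical vector changes sign on the ball of radius $\rho+\eta$. By Proposition \ref{pr:signs}, $n^d\rho_n(s_n)\to\rho(s,L)$. Lemma \ref{le:equi} and Skorokhod's theorem complete the proof.
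\end{proof}

\section*{Appendix}

{\sf Proof of Proposition \ref{pr:signs}.}

For a trivial channel, every comparison is a tie. If $W$ is nontrivial, choose $a,a',b$ with $W(b|a)>W(b|a')$. Given the output $b^n$, the word $a^n$ is strictly more likely than $a'a^{n-1}$. So any channel $W'$ that is $n$-equivalent to $W$ also has $W'(b|a)>W'(b|a')$, and is nontrivial. For either channel, given the output $yb^{n-1}$, the word $xa^{n-1}$ is strictly more likely than $xa'a^{n-2}$ exactly when $(x,y)$ is in the support. Hence the supports agree.

Now fix a common support $\Sigma$. A comparison in which a likelihood vanishes is decided by $\Sigma$. In any other comparison we have $\ln W(r|c)-\ln W(r|c')=\ell_v(W)$, where
\[
v_{xy}=\#\{i:(c_i,r_i)=(x,y)\}-\#\{i:(c_i',r_i)=(x,y)\}.
\]
This matrix is supported in $\Sigma$, has zero column sums and satisfies $\|v\|\le n$. Conversely, let $v\in\D_n$ be supported in $\Sigma$. In each column, pair the units of the positive entries with those of the negative entries. The pairs define $\|v\|$ positions of words $c,c',r$. Fill the other positions with $(c_i,r_i)=(c_i',r_i)$ equal to a fixed element of $\Sigma$. The resulting comparison is decided by the sign of $\ell_v$. \hfill$\square$

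\medskip
{\sf Evaluation of the constants in Example \ref{ex:23}.}

Here $d=3$ and $e=2$. Up to a null set, $M$ consists of six of the eight octants of the sphere, and these contribute equally to \eqref{eq:const}. Two independent vectors have two common zeros on the sphere. Hence $c_j=\frac32\kappa_2\int_{\mathcal F}\beta_j$.

Let a lattice of rank $2$ have $N$ pairs $\pm v$ of primitive vectors in $B$. If $N\ge2$, then $(\beta_0,\beta_1,\beta_2)=(N-1,N,1)$. Join two pairs when they form a basis, and let $N_1$ and $N_2$ count the edges and the triangles of this graph. We claim that $N_1=2N-3$ and $N_2=N-2$ for $N\ge2$, for any symmetric compact convex set $B$.

This is the usual Farey induction. Two primitive vectors of $B$ that are consecutive in angular order span an empty triangle with the origin, so they form a basis. This settles $N=2$. For $N\ge3$, remove a pair $\pm v$ of extreme points of the convex hull of the primitive vectors, and replace $B$ by the hull of the rest. The neighbors $u,w$ of $v$ become consecutive. So any two of $u,v,w$ form a basis, and $v=u+w$. Up to sign, the vectors that form a basis with $v$ are $u+iv$, $i\in\Z$. For $i\ne0,-1$ they lie strictly between $u$ and $v$ or between $-w$ and $-v$, hence outside $B$. The removal thus destroys two edges and one triangle, which proves the claim.

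It follows that $(\beta_0,\beta_1,\beta_2)=(N_1-N_2,\ 2N_1-3N_2,\ N_1-2N_2)$, and this also holds for $N\le1$. An edge corresponds to $8$ ordered bases $(u,v)$ in $B^2$, and a triangle to $12$ ordered bases with $u,v,u+v\in B$. Since $B$ has volume $4/3$,
\[
\int_{\mathcal F}N_1=\frac29,\qquad\int_{\mathcal F}N_2=\frac V{12},\qquad V=\operatorname{vol}\{(u,v)\in B^2:u+v\in B\}.
\]

To find $V$, write $(|u_i|,|v_i|,|u_i+v_i|)=(b+c,\,a+c,\,a+b)$ in each coordinate. Then $a,b,c\ge0$ and one of them is zero. The measure $du_i\,dv_i$ becomes twice the sum of the area measures of the three coordinate quadrants. So $V$ is the mass that the third convolution power of this measure gives to
\[
\Pi=\{a,b,c\ge0:\ a+b\le1,\ a+c\le1,\ b+c\le1\}.
\]
Expanding the power and using symmetry, we get
\[
V=8\left(3\int_{\substack{b,c\ge0\\ b+c\le1}}\frac{b^2c^2}4+18\int_\Pi\frac{bc^2}2+6\int_\Pi abc\right).
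\]
The first integral is $1/720$. With $\Delta=\{0\le b\le c,\ b+c\le1\}$, integration in $a$ gives
\[
\int_\Pi bc^2=\int_\Delta(bc^2+b^2c)(1-c)=\frac{41}{5760},\qquad
\int_\Pi abc=\int_\Delta bc(1-c)^2=\frac3{640}.
\]
Thus $V=37/48$, and the integrals of $\beta_0,\beta_1,\beta_2$ are $91/576$, $145/576$ and $54/576$. Multiplication by $\frac32\kappa_2=9/(\pi^2\zeta(3))$ gives the stated values. \hfill$\square$

\end{document}
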